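# Data requirements for verifying exact basis function selection under an energy bound

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A model with $m$ basis functions out of $n$ can be identified from about $m\log n$ random data. For large $n$, the standard polynomial-time tests need at least about $m^2$ data to verify that it is the sparsest one. This paper asks how the second number changes when a bound $R$ on the Euclidean norm of the coefficients is known. A test is proposed whose positive answer is correct for all basis functions and all data. For bounded orthonormal functions sampled independently, it succeeds with high probability from $O((R/\eta)^2\sqrt{m\log n})$ data, provided that $\log n\le m$ and the noise is below a fixed fraction of the smallest coefficient $\eta$. This is $O(m^{3/2}\sqrt{\log n})$ if the coefficients are comparable and the bound is loose by a constant factor. The exponent $3/2$ is then shown to be optimal for sum-of-squares certificates of any fixed degree. For these certificates, the required number of data is determined up to constant factors as a function of the slack in the bound. This result assumes Gaussian regressors, coefficients of equal magnitude, a slack above an explicit level, and $m^C\le n\le e^{\sqrt m}$ for a large constant $C$.**

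## I. Introduction

Sparse identification describes an unknown function by $m$ basis functions taken from a much larger family of $n$. It involves two tasks: finding such a model, and verifying that no other set of at most $m$ functions explains the data. The second task is essential in Set Membership identification, where guarantees must follow from the prior bounds and the measured data alone.

Novara [1], building on [2], proposed an a posteriori condition for this purpose, and stressed that exact selection is obtained from a finite number $L$ of data. A natural question is how large $L$ must be for *verification*, and how this depends on the prior information.

For Gaussian regressors, $L$ of order $m\log n$ suffices for finding the model [3]. Verification has so far been more demanding. The condition in [1] uses the least non-zero singular value of the regression matrix, and is not valid in general when $L<n$ (see Section VI). The test in [2] needs a singular value bound for all submatrices with $2m$ columns. Mutual coherence gives such a bound only from about $m^2$ data [4], [5], and the tests of the null space property in [6], [7] stop at the same order. There is evidence that no efficient test of the restricted isometry property does better [8], [9]. Relaxations of ridge-penalized regression [10], [11] certify optimality for a penalized cost, which does not exclude sparser models with larger coefficients.

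In this paper, a bound $\|a^0\|_2\le R$ on the true coefficient vector is added to the prior information. For orthonormal basis functions, this is a bound on the energy of the unknown function. A test is derived which uses it to go below $m^2$ data, even when $R$ is loose by a constant factor.

An optimality analysis follows, within the sum-of-squares hierarchy [12], which was applied to sparsest solutions in [13]. For Gaussian regressors and coefficients of equal magnitude, under the hypotheses of Corollary 1, it gives the following orders.

| Prior information | Data necessary and sufficient at any fixed level $\ge2$ |
|---|---|
| $R^2=(1+\sqrt{(\log n)/m})\,\Vert a^0\Vert_2^2$ | $m\log n$ |
| $R=2\Vert a^0\Vert_2$ | $m^{3/2}\sqrt{\log n}$ |
| no bound | $m^2\log n$ |

The lower bounds use no complexity conjecture, but they concern this class of certificates and not all polynomial-time algorithms.

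Some ingredients are borrowed. Multiplying statistics of independent observations is a device of high-dimensional mean testing [14], and the vector $v$ in Algorithm 1 is a variant of the dual certificate of [5]. The closest lower bounds are [9], which plants an almost null sparse vector and treats low-degree polynomials, and [15], which treats sum-of-squares relaxations of sparse PCA. Schur complements were used for sum-of-squares lower bounds in [16].

The paper closes with a small example showing the role of the energy bound.

## II. Notation and basic notions

The symbol $\|\cdot\|$ indicates the Euclidean or the spectral norm, and $\|\cdot\|_{\max}$ the largest modulus of an entry. For a vector $a$, $\|a\|_0$ is the cardinality of $\operatorname{supp}(a)$ and
$$\eta(a)\doteq\min_{i\in\operatorname{supp}(a)}|a_i|.$$
A subscript $S$ selects the columns or entries in $S$, $\bar S$ is the complement of $S$, and $[M]\doteq\{1,\dots,M\}$. The letters $c,C$ denote positive constants.

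Three known inequalities are used. In each, a bar denotes the mean of $N$ independent copies.

(F1) [17] Let $Y$ be a centered random vector with $\|Y\|\le b$ and $E\langle f,Y\rangle^2\le\sigma^2\|f\|^2$ for all $f$. With probability at least $1-e^{-t}$,
$$\|\bar Y\|\le2\sqrt{E\|Y\|^2/N}+\sigma\sqrt{2t/N}+2bt/N.$$

(F2) [18], [19] Let $Y\in\mathbb R^m$, $EYY^T=I$ and $\|Y\|^2\le K^2m$. Then $\|\overline{YY^T}-I\|\le1/10$ with probability at least $1-2me^{-cN/(K^2m)}$. If instead $Y$ is standard Gaussian and $N\ge Cm$, the probability is at least $1-2e^{-cN}$.

(F3) [18] Let $Z$ be a symmetric random matrix of size $\Delta$ with $0\preceq Z\preceq bI$. Then $\bar Z\preceq EZ+tI$ with probability at least $1-\Delta e^{-Nt^2/(8b^2)}$.

## III. Problem formulation

A function $f_0=\sum_{i=1}^na_i^0\phi_i$ is measured at the points $\tilde x_1,\dots,\tilde x_L$, with $L$ even. After division by $\sqrt L$, the data satisfy
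$$\tilde y=\Phi a^0+d,\qquad\Phi_{ki}\doteq\phi_i(\tilde x_k)/\sqrt L,\qquad\|d\|\le\varepsilon .$$
It is known that $\|a^0\|\le R$. The vectors consistent with the prior bounds and the data form the set
$$\mathcal F\doteq\{b\in\mathbb R^n:\|b\|\le R,\ \|\tilde y-\Phi b\|\le\varepsilon\}.$$
The setting of [1] corresponds to $R=\infty$.

*Problem 1:* Given $a^*\in\mathcal F$ with support $S$ of cardinality $m$, verify in polynomial time that
$$b\in\mathcal F,\quad\|b\|_0\le m\quad\Longrightarrow\quad\operatorname{supp}(b)=S.\tag{1}$$

A test must never accept when (1) is false, however the data were generated. Randomness is introduced only to count the data needed for acceptance. Two sampling models are considered.

(B) The points $\tilde x_k$ are independent and identically distributed. The $\phi_i$ are orthonormal for their law, and $|\phi_i|\le K$.

(G) The entries of $\sqrt L\,\Phi$ are independent standard Gaussian variables.

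The vector $a^0$ is fixed, whereas $d$ may depend on $\Phi$. With $\eta_0\doteq\eta(a^0)$, the *slack* of the energy bound is
$$D\doteq(R^2-\|a^0\|^2)/\eta_0^2 .$$

## IV. Verification of exact basis function selection

A competing model has to imitate some of the selected basis functions by means of discarded ones. It has to do so on both halves of the data, and the algorithm below checks whether this is possible. Let $\Phi^1$ and $\Phi^2$ contain the first and the last $L/2$ rows of $\Phi$, and let $\eta\doteq\eta(a^*)$.

*Algorithm 1:*

1) For $i=1,2$, compute
$$G_i\doteq2(\Phi^i_S)^T\Phi^i_S,\qquad H_i\doteq2(\Phi^i_S)^T\Phi^i_{\bar S}.$$
Stop without accepting unless $\|G_i-I\|\le1/10$ for both $i$.

2) Compute $\mu\doteq\|H_1^TH_2\|_{\max}$ and $v\doteq\Phi_S(\Phi_S^T\Phi_S)^{-1}a_S^*$.

3) If $\|\Phi_{\bar S}^Tv\|_{\max}\le\eta/2$, set
$$W\doteq\min\{R^2,\ 2(R^2-\|a^*\|^2)+8\varepsilon\|v\|\}.$$
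Otherwise, set $W\doteq R^2$.

4) Accept if
$$\mu W+18\varepsilon^2<0.48\,\eta^2.\tag{2}$$

**Theorem 1:** For any $\Phi$ and $\tilde y$, if Algorithm 1 accepts then (1) holds.

*Proof.* Let $b$ violate (1), and let $z$ be the indicator vector of its support. Define
$$u\doteq a_S^*-b_S,\qquad w\doteq b_{\bar S},\qquad\ell\doteq\sum_{i\in S}(1-z_i),\qquad\kappa\doteq\sum_{j\in\bar S}z_j,$$
and $e\doteq\Phi(b-a^*)=\Phi_{\bar S}w-\Phi_Su$. Then
$$\kappa\le\ell,\qquad\ell\ge1,\qquad\|u\|^2\ge\eta^2\ell,\qquad\|e\|^2\le4\varepsilon^2.\tag{3}$$

It is first shown that
$$\|w\|^2\le W.\tag{4}$$
Clearly $\|w\|^2\le R^2$. Suppose that $\gamma\doteq\Phi_{\bar S}^Tv$ satisfies $\|\gamma\|_{\max}\le\eta/2$. From $2\gamma_jw_j\le2\gamma_j^2z_j+w_j^2/2$ and (3),
$$2\langle a_S^*,u\rangle=2\langle\gamma,w\rangle-2\langle v,e\rangle\le\|u\|^2+\tfrac12\|w\|^2+4\varepsilon\|v\|.$$
Substitution in $\|a^*\|^2-2\langle a_S^*,u\rangle+\|u\|^2+\|w\|^2=\|b\|^2\le R^2$ gives (4).

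Next, $H_iw=u+e_i$, where $e_i\doteq(G_i-I)u+2(\Phi_S^i)^Te^i$ and $e^i$ is the $i$th half of $e$. Since $\|2\Phi_S^i\|^2=2\|G_i\|\le2.2$, one has $\|e_i\|^2\le0.02\|u\|^2+18\varepsilon^2$. Therefore
$$\langle H_1w,H_2w\rangle=\tfrac12\left(\|u\|^2-\|e_1\|^2-\|e_2\|^2+\|u+e_1+e_2\|^2\right)\ge0.48\,\eta^2\ell-18\varepsilon^2 .$$
On the other hand,
$$\langle H_1w,H_2w\rangle\le\frac\mu2\sum_{j,j'\in\bar S}(w_j^2z_{j'}+w_{j'}^2z_j)=\mu\kappa\|w\|^2\le\mu W\ell.\tag{5}$$
As $\ell\ge1$, these two bounds contradict (2). ■

For random data, the columns of $H_1$ and $H_2$ have length of order $\sqrt{m/L}$. They are vectors of $\mathbb R^m$ computed from independent samples, so their inner products are only of order $\sqrt m/L$. This cancellation produces the exponent $3/2$.

**Theorem 2:** Let $\|a^0\|_0=m$, $1\le\log n\le m$ and $\varepsilon\le\eta_0/100$. For an absolute constant $C$, assume one of the following:

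(i) model (B), and $L\ge CK^2(R/\eta_0)^2\sqrt{m\log n}$;

(ii) model (G), and $L\ge C\left[(\|a^0\|/\eta_0)^2\log n+D\sqrt{m\log n}\right]$.

Then, with probability at least $1-1/n$, Algorithm 1 accepts for every $\|d\|\le\varepsilon$ and every $a^*\in\mathcal F$ with the same support as $a^0$.

*Proof.* Put $K=1$ in case (ii). Since $R^2\ge\|a^0\|^2\ge m\eta_0^2$, both cases give $L\ge CK^2m\log n$. Each event used below fails with probability at most $1/(10n)$, if the constants are large enough.

By (F2), step 1 is passed. Then $\Phi_S^T\Phi_S=(G_1+G_2)/2\succeq0.9I$, so that $\|a^*-a^0\|\le3\varepsilon$ and $\eta\ge0.97\eta_0$. It thus suffices to prove $\mu W\le\eta_0^2/4$.

In case (i), column $j$ of $H_i$ is the mean of $L/2$ copies of the centered vector $Y=\phi_j(\tilde x)\phi_S(\tilde x)^T$. This vector satisfies
$$\|Y\|\le K^2\sqrt m,\qquad E\|Y\|^2\le K^2m,\qquad E\langle f,Y\rangle^2\le K^2\|f\|^2 .$$
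By (F1) and a union bound, all columns of $H_1$ have norm $O(K\sqrt{m/L})$. Condition on the first half of the data, and apply (F1) to the scalars $\langle f,Y\rangle$, where $f$ is a column of $H_1$. For all such $f$, the entries of $f^TH_2$ are $O(K\|f\|\sqrt{(\log n)/L})$. Hence
$$\mu=O\big(K^2\sqrt{m\log n}/L\big).\tag{6}$$
Together with $W\le R^2$, this proves (i).

In case (ii), conditionally on $\Phi_S$, the columns of $H_1$ and $H_2$ are independent centered Gaussian vectors with covariances $2G_i/L$. So (6) holds again. Let $v^0$ be defined as $v$, with $a^0$ in place of $a^*$. It is independent of $\Phi_{\bar S}$ and $\|v^0\|\le1.1\|a^0\|$, whence
$$\|\Phi_{\bar S}^Tv^0\|_{\max}=O\big(\|a^0\|\sqrt{(\log n)/L}\big)\le\eta_0/4 .$$
Moreover, $\|v-v^0\|\le4\varepsilon$ and all columns of $\Phi$ have norm at most 2. The condition in step 3 therefore holds, and $W\le2D\eta_0^2+\eta_0\|a^0\|$. The claim follows from (6) and $\sqrt m\le\|a^0\|/\eta_0$. ■

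For instance, case (i) covers any $n$ real trigonometric basis functions in any number of variables, sampled uniformly, with $K=\sqrt2$.

## V. Sum-of-squares optimality analysis

The set $\mathcal F$ contains a vector with at most $m'$ non-zero elements if and only if the following system in $(b,z)$ has a solution:
$$\begin{gathered}z_i^2=z_i,\qquad b_iz_i=b_i,\qquad h_1\doteq m'-\textstyle\sum_iz_i\ge0,\\ h_2\doteq R^2-\|b\|^2\ge0,\qquad h_3\doteq\varepsilon^2-\|\tilde y-\Phi b\|^2\ge0.\end{gathered}\tag{7}$$
For $R=\infty$, $h_2$ is omitted. A *certificate of level $r$* for the infeasibility of (7) is an identity
$$-1=\sum_{I\subseteq\{1,2,3\}}\sigma_I\prod_{i\in I}h_i\tag{8}$$
modulo the equalities in (7). Here each $\sigma_I$ is a sum of squares of polynomials of degree at most $r$, with no restriction on the size of the coefficients.

For $\varepsilon>0$ and $m'=m-1$, the proof of Theorem 1 is a certificate of level 2. Apart from (5), each of its inequalities is a non-negative combination of the $h_i$ and of squares of affine functions. To see this, use
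$$u_i^2=(z_ia_i^*-b_i)^2+(1-z_i)^2(a_i^*)^2,\qquad\big\|2\varepsilon v+\|v\|e\big\|^2\ge0 .$$
In (5), the first inequality is a sum of non-negative quadratic forms in $w_jz_{j'}$ and $w_{j'}z_j$. The second multiplies (4) by $\kappa=\sum_{j\in\bar S}z_j^2$ and uses $\kappa\le\ell$.

The next result shows that higher fixed levels save at most a constant factor. Define
$$L^*\doteq\min\{D\sqrt{m\log n},\ m^2\log n\},\qquad k\doteq\lfloor\min\{D,m\}/8\rfloor .$$

**Theorem 3:** Fix a level and $\varepsilon_0\in(0,1]$. There are $c,C>0$, depending only on the level, with the following property. Consider model (G), let $a^0$ have $m$ non-zero elements of equal magnitude, and let
$$m^C\le n\le e^{\sqrt m},\qquad\sqrt{m\log n}\le D\le\infty,\qquad\varepsilon\ge\varepsilon_0\eta_0,\qquad m\le L\le cL^*.$$
Then, with probability tending to 1 as $m\to\infty$, system (7) has no certificate of that level, for any $\|d\|\le\varepsilon/2$ and any $m'\ge m-k$.

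Thus, such certificates cannot even show that the number of excess terms, called $N_e$ in [1], is smaller than $k$.

The proof first constructs competing models as if the discarded columns could be chosen freely. A sampling lemma then transfers the construction to the columns actually available.

Let $(\Omega_t,\nu_t)$, $t\in[M]$, be finite probability spaces with full support, and let $\Omega$ be their product. For a non-negative measure $P$ on $\Omega$ and $U\subseteq[M]$, let $P_U$ be the density of the $U$-marginal of $P$ with respect to $\prod_{t\in U}\nu_t$.

Draw $N$ independent points from each $\nu_t$. An element of $[N]^M$ selects one point for each $t$, so functions on $\Omega$ can be regarded as functions on $[N]^M$. Let $\hat E$ be the uniform average on $[N]^M$, and let $\mathcal J_r$ be the span of the functions of at most $r$ coordinates. Every function $f$ on $[N]^M$ has the orthogonal decomposition [20]
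$$f=\sum_Uf_U,\qquad f_U\doteq\sum_{V\subseteq U}(-1)^{|U\setminus V|}\hat E(f\mid V),$$
and $\hat E|f_U|\le2^{|U|}\hat E|f|$. With $s\doteq2r+2$, define
$$\mathcal L_Pf\doteq\sum_{|U|\le s}\hat E[f_UP_U].\tag{9}$$

**Lemma 1:** Fix $r\ge1$, let $N$ be large, and put $B\doteq N^{1/100}$. Suppose that $(M+1)^s\le B$, $\log|\Omega_t|\le B$, and $P_U\le B$ for $|U|\le s$. Let $\psi=\sum_{|V|\le2}\psi^V$ be non-negative on the support of $P$, where $\psi^V$ is a function on $\Omega_V$ and $\sum_V\sup|\psi^V|\le B$. Then, with probability at least $1-1/N$,
$$\mathcal L_P(p^2\psi)\ge-N^{-1/6}\hat Ep^2\qquad\text{for all }p\in\mathcal J_r .$$

*Proof.* Let $\delta\doteq N^{-2/5}$. Consider the functions $P_U$ and $\psi^VP_U$, with $V\subseteq U$ and $|U|\le s$. They are bounded by $B^2$. Apply Hoeffding's inequality in one coordinate, with a union bound over these functions and the at most $e^{sB}$ values of the other coordinates. Except with probability $e^{-N^{0.1}}$, all these empirical averages are within $\delta/s$ of the true ones. Averages over several coordinates are then within $\delta$.

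If $f$ depends only on $U$, with $|U|\le s$, its decomposition gives
$$|\mathcal L_Pf-\hat E[fP_U]|\le4^s\delta\,\hat E|f|.$$
Let $P'\doteq\psi P$, a non-negative measure with $P'_U\le B^2$. Apply the last estimate to each $f\psi^V$, and average over $V\setminus U$. For $|U|\le2r$ this yields
$$|\mathcal L_P(f\psi)-\hat E[fP'_U]|\le(4^s+1)B\delta\,\hat E|f|.$$
Consequently,
$$\mathcal L_P(p^2\psi)\ge\sum_{|T|,|T'|\le r}\hat E[p_Tp_{T'}P'_{T\cup T'}]-(4^s+1)B^2\delta\,\hat Ep^2.\tag{10}$$

The sum in (10) is bounded by sampling one coordinate at a time. At stage $j$, the coordinates $t\le j$ range over $[N]$ with the uniform measure, and the others range over $(\Omega_t,\nu_t)$. For $0\le i\le r$, $|I|=r-i$ and $x\in\Omega_I$, define the quadratic form
$$Q^j_{i,I,x}(F)\doteq\sum_{T,T'}\int F_TF_{T'}\,P'_{I\cup T\cup T'}(x,\cdot).$$
Here $T,T'\subseteq[M]\setminus I$ have at most $i$ elements, and $F_T$ is an arbitrary function of the coordinates in $T$. For the norm $\|F\|^2\doteq\sum_T\int F_T^2$, the associated bilinear form is bounded by $B^3$. With $\lambda\doteq N^{-1/5}$, it is claimed that
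$$Q^j_{i,I,x}\succeq-\lambda_{i,j},\qquad\lambda_{i,j}\doteq4^i(1+j/M)\lambda.\tag{11}$$

For $j=0$, the form is the integral of $(\sum_TF_T)^2$ against a non-negative measure. For $i=0$, it is also non-negative. Suppose that (11) holds at stage $j-1$, and condition on the samples drawn so far. If $j\in I$, the form does not change.

Otherwise, split $F=(F^0,F^1)$ according to whether $j\notin T$ or $j\in T$. At both stages, the form is
$$Q^-(F^0)+\int\left[2\langle F^0,Y_gF^1(g)\rangle+Q_g(F^1(g))\right],$$
where $g$ is coordinate $j$, $\|Y_g\|\le B^3$, and $Q_g\doteq Q^{j-1}_{i-1,I\cup\{j\},(x,g)}$. Only the measure on $g$ differs between the two stages.

Put $\lambda'\doteq\lambda_{i,j-1}$. By (11), $Q_g+\lambda'\succeq\lambda$. Hence
$$Z_g\doteq Y_g(Q_g+\lambda')^{-1}Y_g^*\quad\text{satisfies}\quad0\preceq Z_g\preceq B^6/\lambda .$$
Adding $\lambda'\|F\|^2$ to the form and minimizing over $F^1$ leaves $Q^-+\lambda'-\int Z_g$. This is positive semidefinite for the measure $\nu_j$. By (F3), it is at least $-\lambda/M$ for the empirical measure, except with probability
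$$Be^{rB}\exp\left(-N\lambda^4/(8M^2B^{12})\right)\le Be^{rB}\exp(-N^{0.06}/8).$$
A union bound over the at most $B^2e^{rB}$ choices of $(j,I,x)$ proves (11). The lemma follows from (10) and from (11) with $i=r$, $j=M$. ■

*Proof of Theorem 3.* Fix $r\ge2$ and $s=2r+2$. Certificates of level $r-1$ will be excluded. Implied constants depend only on $r$.

After scaling and sign changes, $a_S^0$ is the all-ones vector. The construction below remains valid if $R$ is increased, so it can be assumed that $D\le m^{3/2}\sqrt{\log n}\le m^{7/4}$. Set
$$\Gamma\doteq\sqrt L\,\Phi_S,\qquad N\doteq\lfloor\sqrt n\rfloor,\qquad B\doteq N^{1/100}.$$
The constant $C$ is taken so large that every fixed power of $m$ occurring below is at most $N^{1/200}$.

*Step 1: competing models.* Take $2k$ disjoint groups in $S$, each of size $q\doteq\lfloor m/(2k)\rfloor\ge4$. Take also $k$ disjoint pools in $\bar S$, each of size $N$.

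Let $\alpha$ select one index in each group. Define $u(\alpha)\in\mathbb R^S$ to be $1$ at the selected indices, $-1/(q-1)$ at the other indices of the groups, and $0$ elsewhere. Then $u\perp a_S^0$, and $\|u\|^2$ is a constant not exceeding $3k$.

Set $b_S\doteq a_S^0-u(\alpha)$. On $\bar S$, let $b$ equal $\beta\doteq\sqrt{D/(2k)}\ge2$ at one index of each pool, and $0$ elsewhere. All these vectors have $m-k$ non-zero elements and the same squared norm, which is at most $m+D$. If $g_1,\dots,g_k$ are the selected columns of $\sqrt L\,\Phi$, then
$$\sqrt L\,\Phi(b-a^0)=\rho(\alpha,g)\doteq\beta\sum_tg_t-\Gamma u(\alpha).$$

Now let $x=(\alpha,g)$ have $M\doteq3k$ independent coordinates, with $\alpha$ uniform and each $g_t$ standard Gaussian in $\mathbb R^L$. For $A\subseteq[k]$, obtain $x^A$ by subtracting $\rho(x)/(\beta k)$ from each $g_t$ with $t\in A$. Then
$$\rho(x^A)=(1-|A|/k)\,\rho(x).\tag{12}$$

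*Step 2: a few columns hardly reveal the correction.* Let $U\subseteq[k]$ and $|U|\le s$. Given $\Gamma$, let $\Lambda$ be the density of $(g_t^A)_{t\in U}$ with respect to the standard Gaussian law. It depends on $A$ only through $A\cap U$. Put $J\doteq200(s+6)+1$. It is claimed that, for small $c$,
$$E\Lambda^J\le N,\tag{13}$$
where the expectation is over $\Gamma$ and a standard Gaussian argument.

Let $\chi\in\mathbb R^U$ be the indicator vector of $A\cap U$. Given $(\Gamma,\alpha)$, the $L$ rows of $(g_t^A)_{t\in U}$ are independent with laws $\mathcal N(\zeta\chi,\Sigma)$. Here $\zeta$ is the corresponding entry of $\Gamma u/(\beta k)$, and
$$\Sigma=I-(\chi\mathbf 1^T+\mathbf 1\chi^T-\chi\chi^T)/k .$$
Write $\Sigma^{-1}=I+\Theta$, so that $\|\Theta\|=O(1/k)$.

Expand $\Lambda^J$ using independent copies $u^1,\dots,u^J$ of $u(\alpha)$. For one row, the Gaussian integral of the product of the $J$ density ratios is
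$$\frac{\det(I+\Theta)^{J/2}}{\det(I+J\Theta)^{1/2}}\exp\left(\frac{\theta_1}2\Big(\sum_i\zeta^i\Big)^2-\frac{\theta_0}2\sum_i(\zeta^i)^2\right),$$
where $\theta_0\doteq\chi^T\Sigma^{-1}\chi$ and $\theta_1\doteq\chi^T\Sigma^{-1}(I+J\Theta)^{-1}\Sigma^{-1}\chi$. Both equal $|A\cap U|+O(1/k)$. The first-order terms of the determinants cancel, so their ratio is $\exp O(k^{-2})$.

As a function of the row of $\Gamma$, the vector $(\zeta^i)$ is centered Gaussian. Its covariance $\Xi$ has entries $\langle u^i,u^{i'}\rangle/(\beta k)^2=O(1/k)$. For a bounded symmetric matrix $Y$,
$$Ee^{\zeta^TY\zeta}=\det(I-2Y\Xi)^{-1/2}=\exp\left(\operatorname{tr}Y\Xi+O(k^{-2})\right).$$
Taking the product over the rows gives
$$E\Lambda^J\le e^{O(L/k^2)}\,E\exp\Big(\tau\sum_{i<i'}\langle u^i,u^{i'}\rangle\Big),\qquad\tau\doteq\frac{2|A\cap U|L}{Dk}.$$

Since $k\ge\sqrt{m\log n}/16$, one has $\tau=O(c)\le1$. Group $t$ contributes
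$$\big(q/(q-1)\big)^2\big(\mathbf 1[\alpha_t^i=\alpha_t^{i'}]-1/q\big)$$
to $\langle u^i,u^{i'}\rangle$. The sum over $i<i'$ thus consists of $2k$ independent centered terms, one per group, each bounded by $O(1)$ and of variance $O(1/q)$. Therefore
$$\log E\Lambda^J\le O\Big(\frac L{k^2}+\frac{\tau^2k}q\Big)=O\Big(\frac L{k^2}+\frac{L^2}{D^2m}\Big).\tag{14}$$
The second term is at most $c^2\log n$. The first is $O(c)$ if $D\le m$, and $O(c\log n)$ otherwise. This proves (13).

*Step 3: truncation and rounding.* Let $\mathcal G$ be the set of $x$ such that:

(a) $\|\rho(x)\|^2\le4DL$;

(b) for all $t$ and $A$, the entries of $g_t^A$ have modulus at most $L$;

(c) for all $|U|\le s$ and all $A$, the density $\Lambda$ is at most $N^{1/200}$ at $(g_t^A)_{t\in U}$.

Jointly over $(\Gamma,x)$, conditions (a) and (b) fail with probability $O(e^{-L/2})$, by Gaussian tail bounds. Condition (c) consists of at most $N$ distinct requirements. By (13), each fails with probability at most $N^{1-(J-1)/200}$. Markov's inequality then shows that, with probability at least $1-1/N$ over $\Gamma$,
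$$\Pr(x\notin\mathcal G\mid\Gamma)\le N^{-s-2}.\tag{15}$$
With probability tending to 1, all entries of $\sqrt L\,\Phi$ also have modulus at most $L$. Fix a matrix $\Gamma$ satisfying this bound and (15).

Clip the entries of each $g_t$ to $[-L,L]$ and round them to multiples of $m^{-3}$. This turns the coordinates of $x$ into finite probability spaces $(\Omega_t,\nu_t)$, with $\log|\Omega_t|\le B$. The rounded columns in each pool are $N$ independent samples of the corresponding $\nu_t$. For each group, draw $N$ auxiliary uniform samples. Every element of $[N]^M$ now specifies a vector $b$ of Step 1 and its support indicator $z$. Each $b_i$ and $z_i$ belongs to $\mathcal J_1$.

Let $A$ be a uniform $j$-element subset of $[k]$, independent of $x$. Let $P^j$ be the law of the rounded $x^A$, restricted to the event $x\in\mathcal G$ and not renormalized. By (c),
$$P_U^j\le q^sN^{1/200}\le B\qquad\text{for }U\subseteq[M],\ |U|\le s.$$
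Write $\mathcal L_j\doteq\mathcal L_{P^j}$.

Suppose that $j\ge k-s$. By (12), (a) and (b), on the support of $P^j$,
$$\|\rho\|/\sqrt L\le2s\sqrt D/k+\beta km^{-3}\longrightarrow0 .$$
Hence $\psi_0\doteq\varepsilon_0^2/32-\|\rho\|^2/L$ is non-negative there. It is a sum of functions of at most two coordinates, whose total size is bounded by a power of $m$. By Lemma 1, with probability tending to 1,
$$\mathcal L_j(p^2)\ge-N^{-1/6}\hat Ep^2,\qquad\mathcal L_j(p^2\psi_0)\ge-N^{-1/6}\hat Ep^2\tag{16}$$
for all $p\in\mathcal J_r$ and $k-s\le j\le k$.

*Step 4: exact positivity.* The densities $P_U^0$ lie in $[0,1]$ and, by (15), have mean at least $1-N^{-s-2}$. There are at most $BN^s$ sampled tuples with $|U|\le s$. So, with probability at least $1-B/N$, $P_U^0\ge1-1/N$ on all of them. From (9),
$$\mathcal L_0(p^2)\ge(1-2^sB/N)\,\hat Ep^2.\tag{17}$$

The probability that $A$ meets a given set of at most $s$ indices in a given subset is a polynomial in $j$ of degree at most $s$. The same is then true of $P_U^j$ and of $\mathcal L_j$. Lagrange interpolation gives
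$$\mathcal L_0=\sum_{i=0}^sc_i\mathcal L_{k-i},\qquad\sum_i|c_i|\le(s+1)k^s\le B .$$
Define $\mathcal L\doteq\sum_i|c_i|\mathcal L_{k-i}$ and $\psi\doteq\psi_0+\varepsilon_0^2/32$. For large $m$ and all $p\in\mathcal J_r$, (16) and (17) imply
$$\begin{aligned}\mathcal L(p^2)&\ge\mathcal L_0(p^2)-2BN^{-1/6}\hat Ep^2\ge\tfrac12\hat Ep^2,\\ \mathcal L(p^2\psi)&\ge(\varepsilon_0^2/64-BN^{-1/6})\,\hat Ep^2\ge0.\end{aligned}\tag{18}$$

*Step 5: conclusion.* On $[N]^M$, the equalities in (7) hold identically, and $h_1,h_2$ are non-negative constants. Moreover,
$$\tilde y-\Phi b=d-(\rho+\xi)/\sqrt L,$$
where $\rho$ is evaluated at the rounded columns and $\xi=\sum_{t\le k}\xi_t$ is the rounding error. Each $\xi_t$ depends on one coordinate, and
$$\|\xi\|^2\le k\sum_t\|\xi_t\|^2\le Lm^{-3},\qquad\|\tilde y-\Phi b\|^2\le\frac{\varepsilon^2}2+\frac{4\|\rho\|^2+4\|\xi\|^2}L .$$
In each of these inequalities, the difference is a sum of squares of elements of $\mathcal J_1$. Here one uses that a non-negative function of one coordinate is such a square. Thus $h_3-4\psi$ is also a sum of squares of elements of $\mathcal J_1$.

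By (18), $\mathcal L$ is then non-negative on the right side of any identity (8) of level $r-1$. But $\mathcal L(-1)\le-1/2$, so no such identity exists. ■

**Corollary 1:** Fix a level $r\ge2$. Let $\Phi,a^0,n,D$ be as in Theorem 3, with $\varepsilon=\eta_0/100$ and $\|d\|\le\varepsilon/2$. Consider the probability that (7), with $m'=m-1$, has a certificate of level $r$. As $m\to\infty$, it tends to 0 if $m\le L\le cL^*$, and to 1 if $L\ge CL^*$.

*Proof.* The first claim is Theorem 3. If $L\ge CD\sqrt{m\log n}$, apply Theorem 2(ii) with $a^*=a^0$, noting that $m\log n\le D\sqrt{m\log n}$.

If $L\ge Cm^2\log n$, then $\|\Phi^T\Phi-I\|_{\max}\le1/(4m)$ with probability tending to 1. The classical coherence argument [4] gives the contradiction
$$4\varepsilon^2\ge\|\Phi(b-a^0)\|^2\ge\Big(1-\frac{m+\kappa}{4m}\Big)\|b-a^0\|^2\ge\frac{\eta_0^2}2 .$$
This argument has level 2, for the same reason as (5). ■

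In this setting, statement (1) is already true with high probability for $L\ge Cm\log n$, by restricted isometry [19]. Between this value and $cL^*$, the data determine the basis functions, but no certificate of the given level proves it.

## VI. Example: an overcomplete set of basis functions

Consider $L=6$, $n=5$, $\varepsilon=0.01$, and
$$\Phi^1=\Phi^2=\frac1{\sqrt2}\begin{bmatrix}1&0&0&6/\sqrt{53}&-4/\sqrt{53}\\0&1&0&-4/\sqrt{53}&6/\sqrt{53}\\0&0&1&1/\sqrt{53}&1/\sqrt{53}\end{bmatrix}.$$
This describes three experiments, each performed twice. Let $a^*=(1,1,1,0,0)$ and $\tilde y=\Phi a^*$. The columns of $\Phi$ have unit norm, and $\Phi^T\tilde y=(1,1,1,3/\sqrt{53},3/\sqrt{53})$.

Every $b$ with $\|\tilde y-\Phi b\|\le\varepsilon$ satisfies $\|b\|_1\ge\langle\tilde y,\Phi b\rangle\ge3-\sqrt3\,\varepsilon$. Equality holds only for $b=(1-\varepsilon/\sqrt3)a^*$. So $\ell_1$ minimization followed by least squares returns $a^*$.

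The least non-zero singular value of $\Phi$ is at least 1. The left side of condition (12) of [1] is therefore at most $(1+\sqrt5)\varepsilon<\eta(a^*)$, and that condition holds. Nevertheless, the sparser vector $(0,0,0,\sqrt{53}/2,\sqrt{53}/2)$ fits the data exactly. The same happens without the repetition, with $L=3$. Theorem 1 of [1], as printed, thus needs a further assumption when $\Phi$ does not have full column rank.

The sparser vector has squared norm $26.5$, against $3$ for $a^*$. Suppose now that the bound $R^2=3.15$ is known. Algorithm 1 finds $G_1=G_2=I$, $\mu=1$, $v=\tilde y$ and $W<0.44$. It accepts, proving that $a^*$ has the only sparsest support in $\mathcal F$.

## VII. Conclusions

The number of data needed to verify exact basis function selection has been studied as a function of a prior energy bound. Two advances have been obtained.

1) A test has been given whose acceptance is correct for arbitrary data. For independently sampled bounded orthonormal functions, comparable coefficients, small noise and $\log n\le m$, it needs $O(m^{3/2}\sqrt{\log n})$ data when the bound is loose by a constant factor.

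2) Under the hypotheses of Corollary 1, the number of data required by sum-of-squares certificates of any fixed level $r\ge2$ is of order $\min\{D\sqrt{m\log n},\,m^2\log n\}$.

Lower bounds for $n$ equal to a small power of $m$, and the case of dependent regressors generated by a dynamic system, are not covered.
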